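# Swarm-Based Random Descent Accelerates in Narrow Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swarm-based random descent of Tadmor and Zenginoglu replaces the gradient by a random direction in a cone, which is wider for lighter agents. The cone was designed to find better basins. We show that it also changes the speed of descent within one basin. Consider losses $F=f+\frac K2g^2$, whose low ground is a narrow valley around a hypersurface. There, ordinary backtracking turns the random directions into heavy-tailed step sizes of index $1/2$. As a result, an agent of relative mass below $\sqrt2-1$ descends the valley in order $\sqrt K$ iterations, without momentum, convexity or knowledge of $K$. The exponent is sharp, and no larger mass threshold works for all backtracking parameters. The swarm shares the wait for a long step: order $K^{1/4}$ agents descend a fixed amount in order $K^{1/4}$ iterations. In Rosenbrock's valley, with the published parameters, the gradient version needs order $K$ iterations with any number of agents.

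## 1. Introduction. Random directions as a source of speed

Swarm-based descent minimizes a non-convex loss $F$ on $\mathbb R^d$ using $N$ agents, with positions $x_i^n$ and masses $m_i^n$. In the gradient version (SBGD) of Lu, Tadmor and Zenginoglu [8], the agents move along the gradient. In the random version (SBRD) of Tadmor and Zenginoglu [11], they move in random directions around it.

The higher success rates of SBRD are attributed in [11] to a wider search for the best basin. Yet a large gain, 92.7% against 39.4% with 50 agents [11, Table 4.2], occurs for the two-dimensional Rosenbrock function, which has only one critical point. This raises a question: *can the random directions speed up the descent within a single basin, and if so, for which agents?* We first recall the method.

**Mass transfer.** Initially $m_i^0=1/N$. At iteration $n$, each agent passes the fraction
$$\eta_i^n=\Big(\frac{F(x_i^n)-F^n_{\min}}{F^n_{\max}-F^n_{\min}}\Big)^q$$
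of its mass to the lowest agent, called the minimizer. Here $F^n_{\min}$ and $F^n_{\max}$ are the extreme heights in the swarm, and $0/0=0$. While more than one agent is left, one highest agent, other than the minimizer, gives up all its mass and is removed. The *relative mass* of an agent is $\widetilde m=m_i^{n+1}/\max_jm_j^{n+1}$. As in [11, (2.1)], no numerical tolerances are used.

**Direction and step size.** An agent at $x$, with gradient $G=\nabla F(x)$, moves to $x-h|G|\omega$. The unit vector $\omega$ is drawn independently for each agent, with a law invariant under the orthogonal maps that fix $G$, and
$$r:=\Big\langle\omega,\frac G{|G|}\Big\rangle\sim\mathcal U\Big[\frac{1+\widetilde m}2,\,1\Big].\tag{1.1}$$
The step size $h$ is the largest of the trials $h_0,\gamma h_0,\gamma^2h_0,\dots$ that is *acceptable*, meaning
$$F(x-h|G|\omega)\le F(x)-ah|G|^2,\qquad a=\tfrac12\lambda\widetilde m.\tag{1.2}$$
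The parameters $h_0>0$ and $\gamma,\lambda\in(0,1)$ are fixed. In SBGD, $\omega=G/|G|$. For that method we allow any $a\in[0,\lambda]$, which covers the conventions of both [8] and [11].

**Narrow valleys.** We study
$$F=f+\frac K2g^2,\qquad f,g\in C^2(\mathbb R^d),\quad d\ge2,\quad K\gg1.\tag{1.3}$$
This is the quadratic penalty for a constraint $g=0$, and it includes the planar Rosenbrock function. Fix a height $H$. The *valley* and its *floor* are
$$V=\{F\le H\},\qquad M=\{g=0,\ f\le H\}.$$
We assume that $\{f+\frac12g^2\le H\}$ is compact, that $M\neq\emptyset$, and that $\nabla g\ne0$ on $M$. All agents start in $V$, so by (1.2) they stay there.

The *bend* of the valley is the least angle $\beta\in[0^\circ,90^\circ]$ such that
$$|\langle y-x,\nabla g(x)\rangle|\le|y-x|\,|\nabla g(x)|\sin\beta\qquad\text{for all }x,y\in M.$$
Thus $\beta<90^\circ$ means that no chord of the floor is normal to it.

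### 1.1 Why light agents are fast

The Lipschitz constant of $\nabla F$ is of order $K$, so the descent property [11, (2.4)] guarantees a gain of order $\widetilde m|G|^2/K$ per step. But the valley has width $K^{-1/2}$. If the cone contains the direction of the floor, a trial of length of order one lands in the valley with probability of order $K^{-1/2}$. Backtracking tests the long trials first, so it takes such a step. These rare steps dominate the descent.

The difficulty is that the gradient tends to point across the valley, and then the cone misses the direction of the floor. A cone of half-angle greater than $45^\circ$ always contains a direction going down the floor or a direction with a component going back up it. Steps of the second kind turn the gradient toward the floor. By (1.1), the half-angle exceeds $45^\circ$ exactly when $\widetilde m<\sqrt2-1$.

Section 3 proves the resulting rates.

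- An agent lighter than $\sqrt2-1$ finds an $\varepsilon$-stationary point in $O(\sqrt K/\varepsilon^2)$ expected iterations. Under a Polyak–Łojasiewicz inequality it reaches accuracy $\varepsilon$ in $O(\sqrt K\log(2/\varepsilon))$ (Theorem 3.2). The factor $\sqrt K$ is sharp (Theorem 3.3).
- The mass transfer keeps at least half of the agents light for order $N$ iterations. Together they descend by an amount of order $(Nn)^2/K$ in $n$ iterations, up to a fixed depth (Theorem 3.4).
- Under an explicit condition on the parameters and the bend, heavy agents and all SBGD agents need order $K$ iterations (Theorem 3.5).

The rates in [8, 11] rest on step sizes of order $1/K$ and show no gain from the cone. The global convergence theory in [4] concerns a different swarm, driven by additive Brownian noise.

Square-root rates are classical for momentum methods [9], while the general bounds for random line search are linear in the condition number [10]. The closest results we know are the following. Gower and Richtárik [6] found a square-root rate for Gaussian directions with exact line search on *two-dimensional quadratics*. Gradient descent with arcsine-distributed inverse step sizes has such a rate on quadratics [7] and on separable convex functions [2]; that law is built from bounds on the curvature and allows uphill steps. It has the same tail exponent that backtracking generates by itself in Proposition 2.3. Long grazing flights are also familiar from molecular flow in thin channels [3].

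Our results concern curved, non-convex valleys in every dimension, and the unmodified rules (1.1)–(1.2). The proofs do not use the results just cited.

## 2. SBRD in a narrow valley. Analysis of one step

Throughout, $K$ is sufficiently large. The constants $c,C>0$ may depend on $f,g,H,d$ and on the fixed parameters, but not on $K$, $N$, $n$ or the position. Terms $o(1)$ tend to zero uniformly as $K\to\infty$.

At $x\in V$ with $G\ne0$, write
$$G=T+b\nu,\qquad \nu=\pm\frac{\nabla g}{|\nabla g|},\qquad T\perp\nu,\qquad b\ge0,\qquad k=K|\nabla g|^2.$$
The vector $T$ is the tangential part of $\nabla f$ and does not depend on $K$. The *tilt* $\alpha\in[0^\circ,90^\circ]$ is defined by $z:=\tan\alpha=b/|T|$.

The compact sets $V$ decrease to $M$ as $K\to\infty$. Hence on $V$,
$$c\le|\nabla g|\le C,\qquad |g|\le CK^{-1/2},\qquad |T|\le C,\qquad |G|\le C\sqrt K.\tag{2.1}$$
Also $\|D^2F\|\le CK$ on a fixed ball containing the unit neighborhood of $V$. Since $r-a\ge\frac12$ for SBRD and $r-a\ge1-\lambda$ for SBGD, all trials $h\le c/K$ are acceptable. A step therefore costs one gradient and $O(\log K)$ values of $F$.

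The *length* of a trial is $\ell=h|G|$. Given a small constant $\rho>0$, the *local step* is the largest acceptable trial of length at most $\rho$. The agent takes the local step unless it takes a *far step*, of length greater than $\rho$. Since $V$ decreases to $M$,
$$|\langle y-x,\nu(x)\rangle|\le(\sin\beta+o(1))\,|y-x|\qquad\text{for }x,y\in V,\ |y-x|>\rho.\tag{2.2}$$

Fix $m_*\in[\frac14,\sqrt2-1)$. We call an agent **light** if $\widetilde m\le m_*$. When $\beta=90^\circ$, we also require $\widetilde m\ge m_0$ for a fixed $m_0>0$. The mass may otherwise depend on the past in any way. Define $\delta\in(0^\circ,5^\circ]$ by
$$\cos(45^\circ+3\delta)=\tfrac12(1+m_*).$$
The cone of a light agent has half-angle between $45^\circ+3\delta$ and $60^\circ$. By (1.1), the density of $\omega$ on this cone, with respect to surface measure, is
$$\frac{c_d}{1-\widetilde m}\,(\sin\varphi)^{3-d},\qquad \varphi=\angle(\omega,G).\tag{2.3}$$

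### 2.1 Backtracking across the valley

**Lemma 2.1.** *Fix $s_0>0$, and let $\rho$ be small enough in terms of $s_0$. For any agent of either method, if $s:=\langle\omega,\nu\rangle\ge s_0$, then the local step satisfies*
$$khs^2=2\xi(r-a),\qquad \gamma-o(1)\le\xi\le1+o(1).\tag{2.4}$$
*At the new point, with the normal oriented close to $\nu$, the components of the gradient are*
$$T'=T+o(1)|G|,\qquad b'=b-khs|G|+o(1)|G|.\tag{2.5}$$

*Proof.* We have $D^2F=K\nabla g\nabla g^{\top}+KgD^2g+D^2f$. Within distance $\ell\le1$ of $x$, this gives
$$D^2F=k\big(\nu\nu^\top+O(\ell+K^{-1/2})\big).\tag{2.6}$$
By Taylor's formula, (1.2) is equivalent to
$$kh\big(s^2+O(\ell+K^{-1/2})\big)\le2(r-a).$$
For $\ell\le\rho$ the error term is at most $s_0^2/2$ in absolute value, so acceptance forces $h\le C/K$. For such trials $\ell\le CK^{-1/2}$, and the error term is $o(1)$. The local step $h$ is acceptable and $h/\gamma$ is not, which gives (2.4). Integrating (2.6) along the step gives (2.5), since the normal turns by $O(\ell)=o(1)$. $\square$

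Until §3.3, $\rho$ is fixed small enough for Lemma 2.1 with $s_0=\frac14$ and for Lemma 2.2 below. Note that
$$|s-r|\le\big|\nu-G/|G|\big|\le2/z,\qquad\text{so } s\ge\tfrac14\text{ whenever }z\ge8.\tag{2.7}$$

### 2.2 Backtracking along the valley — a heavy tail

For longer trials we use an exact identity. Put
$$\Lambda=\frac{\langle\nabla f,\nabla g\rangle}{|\nabla g|^2},\qquad w=g(y)-g(x),\qquad \Phi(y)=f(y)-f(x)-\Lambda(x)w.$$
Then
$$F(y)-F(x)=\Phi(y)\pm\frac{b}{|\nabla g(x)|}\,w+\frac K2w^2.\tag{2.8}$$
Here $\Phi(x)=0$, $\nabla\Phi(x)=T$, and $\|D^2\Phi\|\le C$ on our fixed ball. If $y$ is in this ball and $|y-x|=\ell=h|G|$ with $h\le h_0$, then $|\Phi(y)|\le C\ell|G|$ and $|\nabla\Phi(y)|\le C|G|$.

Suppose in addition that $Kh\ge1$ and $F(y)\le F(x)$. Completing the square in (2.8), and using $|G|^2/K\le\ell|G|$, we obtain
$$|w|\le\frac{C\ell}{\sqrt{Kh}},\qquad F(x)-F(y)\le C\ell|G|.\tag{2.9}$$

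**Lemma 2.2.** *There is a constant $C_1$ with the following property. Let the agent be light, $C_1/K\le h\le h_0$ and $\ell=h|G|$. If $\ell\le\rho$ or $\beta<90^\circ$, then for every $\Delta>0$,*
$$\mathbb P\{F(x)-\Delta\le F(x-\ell\omega)\le F(x)\}\le Cv,\qquad v:=\frac1\ell\sqrt{\frac\Delta K}.$$

*Proof.* Let $B$ be the set of all unit vectors satisfying the two inequalities. Take $\omega_1\in B$ and put $y_1=x-\ell\omega_1$. Then $y_1\in V$, so $\ell\le C$.

We first show that $|\langle\omega_1,\nu(y_1)\rangle|\le1-c$. If $\ell>\rho$, this follows from (2.2). If $\ell\le\rho$, use $w=-\ell\langle\nabla g(y_1),\omega_1\rangle+O(\ell^2)$ and (2.9). They bound the inner product by $C(C_1^{-1/2}+\rho)$, which is at most $\frac12$ for large $C_1$ and small $\rho$.

Thus the component of $\nabla g(y_1)$ orthogonal to $\omega_1$ has length at least $c$. Parametrize a cap of small fixed radius $R_0$ around $\omega_1$ by its projection onto $\omega_1^\perp$. Slice the projection into segments parallel to that component. With dots denoting derivatives along a segment,
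$$|\dot w|\ge c\ell,\qquad |\dot w|+|\ddot w|\le C\ell,\qquad |\dot\Phi|+|\ddot\Phi|\le C\ell|G|.$$
We may therefore use $w$ as the parameter, and for large $C_1$,
$$\Big|\frac{d^2\Phi}{dw^2}\Big|=\frac{|\ddot\Phi\dot w-\dot\Phi\ddot w|}{|\dot w|^3}\le\frac Ch\le\frac K2.$$
By (2.8), $d^2F/dw^2\ge K/2$. Such a function takes values in a given interval of length $\Delta$ on a set of measure at most $C\sqrt{\Delta/K}$. Hence $B$ meets each segment in a set of measure at most $Cv$.

It follows that $B$ meets every cap of radius $R$ in surface measure at most $CvR^{d-2}$. Indeed, if $R\le R_0/2$ and the cap meets $B$, it lies in a cap of radius $2R$ centered in $B$. Larger caps are covered by boundedly many small ones.

Finally, split the cone into the shells $R/2<\varphi\le R$, for $R=2,1,\frac12,\dots$ in radians. By (2.3),
$$\mathbb P(\omega\in B)\le C\sum_RR^{3-d}\,vR^{d-2}\le Cv.\qquad\square$$

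We call a position **aligned** if $z_1\le z\le1$. The small constant $z_1>0$ is chosen in Lemma 2.5, independently of the next proposition. The lower bound on $z$ is needed because, for $d=2$, the density (2.3) vanishes in the gradient direction.

**Proposition 2.3.** *Let the agent be light.*

*(i) The local step satisfies $\mathbb P(h\ge u)\le C(Ku)^{-1/2}$ for all $u>0$. If $\beta<90^\circ$, a far step has probability at most $CK^{-1/2}$.*

*(ii) There is $u_0>0$ such that, from an aligned position, the next position $x'$ satisfies*
$$\mathbb P\{F(x')\le F(x)-cu|G|^2\}\ge\frac c{\sqrt{Ku}},\qquad \frac CK\le u\le u_0.\tag{2.10}$$

*Proof.* (i) We may assume $u\ge C_1/K$. By (2.9) and Lemma 2.2 with $\Delta=C\ell|G|$, a trial $h\ge u$ of length at most $\rho$ is acceptable with probability at most $C(Kh)^{-1/2}$. Sum this geometric series over the trials.

A trial of length $\ell>\rho$ has $h\ge cK^{-1/2}$. Lemma 2.2 with $\Delta=H-\min F\le C$ bounds its acceptance probability by $C/(\ell\sqrt K)$. Sum again.

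(ii) Choose a trial $h\in[\gamma u,u]$ and put $\ell=h|G|$. Alignment gives $|G|\le\sqrt2|T|\le C$, so $\ell\le Cu_0$.

Let $\delta_1=\min\{\delta,\frac12\arctan z_1\}$. The cap of radius $\delta_1$ around $T/|T|$ lies in the cone, at angle at least $\delta_1$ from $G$. On this cap the density is at least $c$, and
$$\langle T,\omega\rangle\ge|G|\cos5^\circ/\sqrt2\ge0.7|G|.$$
Consider the arcs $\omega=e\cos\psi+\nu\sin\psi$, $|\psi|\le\delta_1/2$, where $e\perp\nu$ is a unit vector within angle $\delta_1/2$ of $T/|T|$. On each arc,
$$w=\mp\ell|\nabla g(x)|\sin\psi+O(\ell^2),$$
and $w$ is $C\ell$-Lipschitz in $\psi$. For small $u_0$, $w$ vanishes at some $|\psi|\le\delta_1/4$.

Hence, for a small fixed $\kappa>0$, the event $|w|\le\kappa\ell(Kh)^{-1/2}$ has probability at least $c\kappa(Kh)^{-1/2}$. On this event (2.8) gives
$$F(x-\ell\omega)-F(x)\le\ell|G|\big(-0.7+Ch+C\kappa+\kappa^2/2\big)\le-\tfrac12\ell|G|,$$
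provided $u_0$ and $\kappa$ are small. So the trial is acceptable with probability at least $c_1(Kh)^{-1/2}$, for some $c_1>0$. In that case the agent takes a step size $h'\ge h$.

It remains to exclude that this step gains too little. If $\widetilde m\ge m_0$, (1.2) gives a gain of at least $ch|G|^2$. If $\beta<90^\circ$, apply Lemma 2.2 with $\Delta=\kappa'h|G|^2$ to every trial $h'\ge h$, and sum. The probability that any of them gains between $0$ and $\Delta$ is at most $C\sqrt{\kappa'}(Kh)^{-1/2}$. Choose $\kappa'$ with $C\sqrt{\kappa'}\le c_1/2$. $\square$

### 2.3 Turning the gradient — the role of $45^\circ$

Two lemmas bring the agent back to aligned positions. Primes refer to the end point of the local step.

**Lemma 2.4.** *There is a constant $Z\ge8$ such that a light agent with $z>Z$ satisfies*
$$\mathbb E\log\max\{|G'|/|G|,\tfrac12\}\le-c.$$

*Proof.* By (2.7), Lemma 2.1 applies to every direction in the cone. Up to errors $O(1/Z)+o(1)$, it gives
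$$|G'|/|G|=|1-khr|,\qquad khr=2\xi(1-a/r)\in[\gamma,2],$$
where we used $a/r\le\frac12$.

By (2.4), $kh\in[\gamma/2,33]$, so $h$ takes a bounded number of values. The density of $r$ is at most $4$. Therefore $\mathbb P(|khr-2|\le\kappa)\le C\kappa$, with $C$ independent of $Z$. Choose $\kappa\in(0,\gamma/2]$ with $C\kappa\le\frac12$.

Up to the same errors, the ratio $|G'|/|G|$ is always at most $1$, and it is at most $1-\kappa$ with probability at least $\frac12$. Since $\log y\le y-1$, the expectation is at most $-\kappa/2+O(1/Z)+o(1)$. Take $Z$ large. $\square$

**Lemma 2.5.** *There are $z_1,p_1,c>0$ with the following property. Let a light agent have $z\le Z$ and $z\notin[z_1,1]$. With probability at least $p_1$,*
$$z_1\le z'\le z-c\quad\text{if }z>1,\qquad\qquad z_1\le z'\le8\quad\text{if }z<z_1.$$

*Proof.* We will take $z_1\le\frac1{10}$. Let $U$ be the cap of radius $\delta$ around
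$$\frac T{|T|}\cos\psi+\nu\sin\psi,\qquad \psi=\min\{\alpha,45^\circ\}+45^\circ+2\delta.$$
The directions in $U$ make angles between $\delta$ and $45^\circ+3\delta$ with $G$. So $U$ lies in the cone, and the density on it is between $c$ and $C$. These directions make angles between $\delta$ and $45^\circ$ with $\nu$. So $s\ge\frac12$ on $U$, and the law of $s$ restricted to $\{\omega\in U\}$ has a bounded density.

Let $\omega\in U$. If $z<z_1$, Lemma 2.1 gives $|b'|\le(5+o(1))|G|$, and hence $z'\le8$.

If $z>1$, the angle between $\omega$ and $T$ is at least $90^\circ+\delta$. Thus
$$r|G|=\langle T,\omega\rangle+bs\le bs-|T|\sin\delta.$$
Using (2.4) and $r-a\ge\frac12$, we obtain
$$\gamma|T|-o(1)|G|\le khs|G|\le2b-2|T|\sin\delta+o(1)|G|.$$
By (2.5),
$$|b'|\le b-\min\{\gamma,2\sin\delta\}|T|+o(1)|G|.$$
Since $|G|\le(1+Z)|T|$, this yields $z'\le z-c$.

In both cases, $z'<z_1$ implies $\big|b/|G|-khs\big|\le2z_1$. The factor $kh$ takes boundedly many values, all at least $\gamma/2$. So this happens with $\omega\in U$ with probability at most $Cz_1$. Choose $z_1$ so that $Cz_1$ is less than half of our lower bound on $\mathbb P(\omega\in U)$. $\square$

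## 3. Convergence and rate analysis

### 3.1 Light agents descend in time $\sqrt K$

We first show that a light agent spends a positive fraction of its time in aligned positions. Stopping times refer to the history of the whole swarm.

**Proposition 3.1.** *Let $0<\varepsilon\le1$. Let $\tau$ be a bounded stopping time such that, at every step $n<\tau$, a given agent is present, light, and has $|G_n|\ge\varepsilon$. Then*
$$\mathbb E\tau\le C\,\mathbb E\#\{n<\tau:\ x^n\text{ is aligned}\}+C\log(K/\varepsilon).$$

*Proof.* Let $S$, $U$, $A$ and $R$ be the expected numbers of steps $n<\tau$ at which, respectively, $z>Z$, $z\le Z$, the position is aligned, and a far step is taken. Then $\mathbb E\tau=S+U$.

Put $X_n=\log\max\{|G_{n+1}|/|G_n|,\frac12\}$. On $\{\tau\ge1\}$,
$$\sum_{n<\tau}X_n\ge\log\frac{|G_{\tau-1}|}{2|G_0|}\ge-C\log(K/\varepsilon).$$
In the other direction, $X_n\le\log(1+CKh)\le C\log K$. Let $\widehat X_n$ be the same quantity computed for the local step. Then $X_n=\widehat X_n$ unless the step is far, and always $X_n\le\widehat X_n+C\log K$.

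The conditional mean of $\widehat X_n$ is at most $C$, by the tail bound in Proposition 2.3(i). It is at most $-c$ when $z>Z$, by Lemma 2.4. Taking expectations,
$$S\le C\big(U+R\log K+\log(K/\varepsilon)\big).\tag{3.1}$$

Next, start from a step $n<\tau$ with $z\le Z$, and apply Lemma 2.5 repeatedly. There is a constant $J$ such that, with conditional probability at least $p_1^J$, the interval $[n,n+J]$ contains an aligned position before $\tau$, a far step before $\tau$, or $\tau$ itself. Each of these is counted for at most $J+1$ values of $n$. Hence
$$p_1^JU\le(J+1)(A+R+1).\tag{3.2}$$

If $\beta<90^\circ$, Proposition 2.3(i) gives $R\le CK^{-1/2}\mathbb E\tau$. Otherwise $\widetilde m\ge m_0$, and each far step lowers $F$ by at least $a\ell^2/h\ge\lambda m_0\rho^2/(2h_0)$, so $R\le C$. In either case (3.1) and (3.2) give
$$\mathbb E\tau\le CA+C\log(K/\varepsilon)+\frac{C\log K}{\sqrt K}\,\mathbb E\tau.$$
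For large $K$, the last term is absorbed on the left. $\square$

**Theorem 3.2.** *Follow an SBRD agent from any point of $V$, and stop counting iterations if it is removed or ceases to be light. Let $0<\varepsilon\le1$.*

*(i) The expected number of iterations until $|\nabla F|\le\varepsilon$ is at most $C\sqrt K/\varepsilon^2$.*

*(ii) Suppose that, with $\mu>0$ independent of $K$,*
$$|\nabla F|^2\ge\mu\,(F-\min F)\quad\text{on }V.\tag{3.3}$$
*Then the expected number of iterations until $F-\min F\le\varepsilon$ is at most $C\sqrt K\log(2/\varepsilon)$.*

*Proof.* Let $\tau$ be the count, truncated at an arbitrary finite time. By (2.10) with $u=u_0$, a step from an aligned position gains at least $c|G|^2$ with conditional probability at least $c/\sqrt K$. Call such a step a success. The expected number of aligned positions before $\tau$ is then at most $C\sqrt K$ times the expected number of successes.

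In (i), each success gains at least $c\varepsilon^2$, so there are at most $C/\varepsilon^2$ of them. In (ii), each success multiplies $F-\min F$ by at most $1-c$, so there are at most $C\log(2/\varepsilon)$ of them. In that case we also have $|G|^2\ge\mu\varepsilon$ before $\tau$. Apply Proposition 3.1 and remove the truncation. $\square$

The next theorem shows that a fixed descent along the floor does require order $\sqrt K$ steps.

**Theorem 3.3.** *Let $\beta<90^\circ$, $1/K\le t\le1$ and $\frac K2g(x^0)^2\le t$. The probability that an agent starting at $x^0$ reaches $F\le f(x^0)-t$ within $n$ steps, all taken while it is light, is at most $Cn/\sqrt{Kt}$.*

*Proof.* Since $f\le F$, reaching this level requires a path of length at least $ct$, where we take $c\le1$. Until the path has that length,
$$\tfrac K2g^2=F-f\le F(x^0)-f(x^0)+Ct\le Ct,$$
and therefore $|G|\le C\sqrt{Kt}$. We claim that, during this time, each step taken while light satisfies
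$$\mathbb E\big[\min\{\ell,t\}\mid\text{past}\big]\le C\sqrt{t/K}.$$

Far steps contribute at most $Ct/\sqrt K$. If $z\ge8$, the local step has $\ell\le C|G|/K\le C\sqrt{t/K}$, by (2.7) and Lemma 2.1. If $z<8$, then $|G|\le C$, and Proposition 2.3(i) bounds the local contribution by $C\int_0^t(Ku)^{-1/2}du$. This proves the claim.

On the event in question, the truncated lengths of these steps add up to at least $ct$. Markov's inequality finishes the proof. $\square$

### 3.2 The swarm shares the waiting time

We now let the mass transfer decide which agents are light. Put
$$\sigma=\frac1N\sum_i\eta_i^0.$$
This measures the spread of the initial heights. For equally spaced heights and $q\ge1$, we have $\sigma\ge1/(q+1)$. An agent is an *explorer* at step $j$ if, at steps $0,\dots,j$, it has been neither the minimizer nor removed.

**Theorem 3.4.** *Let $\beta<90^\circ$. Run SBRD with $N$ agents starting in $V$, and let $1\le n\le\sigma N/4$.*

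*(i) If (3.3) holds and $0<\varepsilon\le1$, then*
$$\mathbb P\{F^n_{\min}-\min F>\varepsilon\}\le\frac{C\sqrt K\log(2/\varepsilon)}n.$$

*(ii) Suppose $T\ne0$ on $M\cap\{f=H\}$. There is $t_0\in(0,1]$ such that, for $2/K\le t\le t_0$,*
$$\mathbb P\{F^n_{\min}>H-t\}\le C\Big(\frac{\sqrt{Kt}}{Nn}+\frac{\log K}n\Big).$$

*(iii) Conversely, let $2/K\le t\le1$ and suppose that all agents start with $f\ge H-t/2$. The probability that some agent reaches $F\le H-t$ within $n$ steps, all taken as an explorer, is at most $CNn/\sqrt{Kt}$.*

For fixed $\sigma>0$ and $n=\lfloor\sigma N/4\rfloor$, part (ii) gives a descent of $t_0$ with high probability once $N\gg K^{1/4}$. Part (iii) shows that the explorers cannot do this when $N\ll K^{1/4}$.

*Proof.* We first show that the explorers are numerous and light. Each step removes one agent and has one minimizer. So at least $N-2n\ge N/2$ agents are explorers at every step $j<n$.

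An agent that has never been the minimizer has never received mass. After the first transfer, its mass is therefore at most $(1-\eta_i^0)/N$. Together, such agents hold at most $1-\sigma$. The remaining mass is shared by at most $n$ agents, so the largest mass is at least $\sigma/n$. Every explorer thus has
$$\widetilde m\le\frac n{\sigma N}\le\frac14.$$

(i) Let $\tau_i$ be the minimum of $n$, the first step at which agent $i$ is not an explorer, and the first time it reaches accuracy $\varepsilon$. Theorem 3.2 gives $\mathbb E\tau_i\le C\sqrt K\log(2/\varepsilon)$. Since $F^j_{\min}$ is non-increasing, on the event in question $\sum_i\tau_i\ge Nn/2$. Apply Markov's inequality.

(ii) For small $t_0$, we have $|G|\ge c$ on $\{H-t_0\le F\le H\}$. Otherwise there would be a sequence $K\to\infty$ and points of $V$ with $F\to H$ and $G\to0$. Along this sequence $Kg$ is bounded, so $Kg^2\to0$ and $f\to H$. A limit point would lie in $M\cap\{f=H\}$ and have $T=0$, contrary to the assumption.

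Let $\zeta$ be the first time at which $F_{\min}\le H-t$. Let $\tau_i$ now be the minimum of $n$, $\zeta$, and the first step at which agent $i$ is not an explorer. Let $A_j$ count the agents with $j<\tau_i$ that are aligned at step $j$.

Apply (2.10) with $u=Ct$, decreasing $t_0$ if necessary. Given the past, each of these $A_j$ agents reaches the level $H-t$ in the next step with probability at least $p=c/\sqrt{Kt}$, independently of the others. By concavity of $A\mapsto1-(1-p)^A$,
$$\mathbb P(\zeta=j+1\mid\text{past})\ge1-(1-p)^{A_j}\ge\frac{A_j}N\big(1-(1-p)^N\big)\ge\frac{A_j}{2N}\min\{1,Np\}.$$
Summing over $j$ gives $\mathbb E\sum_jA_j\le2\max\{N,1/p\}$. Proposition 3.1, applied to each agent, yields
$$\sum_i\mathbb E\tau_i\le C\sqrt{Kt}+CN\log K.$$
On $\{\zeta>n\}$ we have $\sum_i\tau_i\ge Nn/2$, and the claim follows.

(iii) Initially $\frac K2g^2=F-f\le t/2$, and $H-t\le f(x_i^0)-t/2$. Apply Theorem 3.3 with $t/2$ to each agent, and sum. $\square$

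### 3.3 Heavy agents and gradient directions need time $K$

A narrow cone can be locked into a zigzag across the valley, much like steepest descent with exact line search [1].

**Theorem 3.5.** *Consider one of the following agents:*

- *an SBGD agent with arbitrary masses, for which we put $\theta=0$ and $a_*=\lambda$;*
- *an SBRD agent with $\widetilde m\ge m>0$ at all steps, for which we put $\theta=\arccos\frac{1+m}2$ and $a_*=\lambda m/2$.*

*Suppose that some $\alpha_*\in(\theta+\beta,90^\circ)$ satisfies*
$$4\gamma(\cos\theta-a_*)\cos\alpha_*>1+\cos(\alpha_*-\theta).\tag{3.4}$$
*Suppose also that the initial tilt is at least $\alpha_*$, which holds whenever $|g(x^0)|\ge C/K$. Then, for every realization, all tilts are at least $\alpha_*$, all step sizes are at most $C/K$, and*
$$F(x^n)\ge f(x^0)-C\sqrt{n/K}.\tag{3.5}$$

*Proof.* The claim about the initial tilt follows from $b\ge cK|g|-C$ and $|T|\le C$.

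For SBRD, increasing the mass decreases the half-angle $\theta$ and increases $\cos\theta-a=\frac12(1+(1-\lambda)\widetilde m)$. For SBGD, $a\le a_*$. So at every step, $\alpha_*>\theta+\beta$ and (3.4) hold for the current $\theta$ and $a$, with at least the original margins. We use these current values below.

Suppose $\alpha\ge\alpha_*$. A direction at angle $\varphi\le\theta$ from $G$ satisfies $|s-\cos\varphi\sin\alpha|\le\sin\varphi\cos\alpha$. Hence
$$s\ge\sin(\alpha_*-\theta)>\sin\beta,\qquad \frac sr\le\frac{\sin(\alpha+\theta)}{\cos\theta}.$$
Choose $\rho$ as in Lemma 2.1 for this lower bound on $s$. By (2.2), no far trial lies in $V$. The agent therefore takes the local step, and $h\le C/K$.

Since $r\ge\cos\theta$,
$$\frac{r-a}s=\frac{1-a/r}{s/r}\ge\frac{\cos\theta-a}{\sin(\alpha+\theta)}.$$
From (2.4) and (2.5) we obtain
$$\frac{|b'|\cos\alpha_*-|T'|\sin\alpha_*}{|G|}\ge\frac{2\gamma(\cos\theta-a)\cos\alpha_*}{\sin(\alpha+\theta)}-\sin(\alpha+\alpha_*)-o(1).$$
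Now $2\sin(\alpha+\theta)\sin(\alpha+\alpha_*)\le1+\cos(\alpha_*-\theta)$. By (3.4), the right side is positive for large $K$. The new tilt is thus at least $\alpha_*$, and the first two claims follow by induction.

For the SBRD agent, (1.2) gives $\sum h|G|^2\le C$. The length of its first $n$ steps is therefore
$$\sum h|G|\le\Big(\sum h\Big)^{1/2}\Big(\sum h|G|^2\Big)^{1/2}\le C\sqrt{n/K}.\tag{3.6}$$
Since $F\ge f$, this proves (3.5).

For the SBGD agent, $a$ may tend to zero, so we use Fletcher's multiplier function $\widehat f=f-\Lambda g$ [5] instead. A step from $x$ to $y=x-hG$ has $\ell\le CK^{-1/2}$, and
$$\widehat f(y)-\widehat f(x)=\Phi(y)+\big(\Lambda(x)-\Lambda(y)\big)g(y)=-h|T|^2+O(\ell^2+\ell K^{-1/2})=O(1/K).$$
Also $F=\widehat f+\Lambda g+\frac K2g^2\ge\widehat f-C/K$. Hence
$$F(x^n)\ge f(x^0)-C|g(x^0)|-C(n+1)/K.$$
By (2.1), this implies (3.5) for $1\le n\le K$. For $n=0$ and $n>K$, (3.5) is immediate. $\square$

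**Remark 3.6 (the critical mass).** If $m>\sqrt2-1$, then $\theta<45^\circ$. At $\gamma=1$, $\lambda=0$ and $\alpha_*=\theta$, condition (3.4) reads $4\cos^2\theta>2$, which is true. By continuity, Theorem 3.5 applies whenever $1-\gamma$, $\lambda$ and $\beta$ are small enough. So $\sqrt2-1$ cannot be replaced by a larger number in Theorem 3.2, even for $F=x_1^2+\frac K2x_2^2$. For the values $\gamma=0.9$ and $\lambda=0.2$ used in [11], and small $\beta$, masses up to $0.41$ accelerate and masses from $0.55$ on do not.

## 4. The Rosenbrock benchmark

### 4.1 A comparison of SBRD and SBGD

Take
$$F(x)=(1-x_1)^2+\frac K2(x_2-x_1^2)^2,\qquad H=\frac9{16},$$
with the parameters $\gamma=0.9$, $\lambda=0.2$ and $h_0=1$ of [11]. The floor is the arc of the parabola with $\frac14\le x_1\le\frac74$, and $T\ne0$ at its ends. Its chords and tangents have slopes in $[\frac12,\frac72]$, so
$$\beta\le\arctan\tfrac72-\arctan\tfrac12<48^\circ.$$
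The identities
$$\partial_2F=K(x_2-x_1^2),\qquad \partial_1F+2x_1\partial_2F=-2(1-x_1)$$
give (3.3) uniformly in $K\ge1$. For SBGD, (3.4) holds with $\alpha_*=55^\circ$, since
$$2.88\cos55^\circ>1.65>1+\cos55^\circ.$$

Start the agents in $V$ with equally spaced heights, with $f\ge H-t_0/2$, and with $|g|\ge C/K$. Theorems 3.4 and 3.5 give the following iteration counts. The SBRD entries hold with probability at least $0.99$, using a number of agents of the same order as the number of iterations.

| Target | SBGD, any number of agents | SBRD |
|---|---|---|
| $F\le H-t_0$ | at least $cK$ | at most $CK^{1/4}$ |
| $F\le\varepsilon$, for small $\varepsilon$ | at least $cK$ | at most $C\sqrt K\log(2/\varepsilon)$ |

In the first row, the whole SBRD swarm uses only $O(\sqrt K)$ gradients. In the second row, the gain for the swarm is in the number of parallel iterations. A single agent held at a fixed light mass reaches the same accuracy with $O(\sqrt K\log(2/\varepsilon))$ gradients in expectation.

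### 4.2 Scope of the results

Having only one stiff direction is essential. Let $F(x,y)=f(x)+\frac K2|y|^2$, where $x$ has at least one coordinate and $y$ has at least two. Let $f\in C^2$ have compact sublevel sets, and suppose $m_0\le\widetilde m\le m_*$. Write $\omega_y$ for the $y$-component of $\omega$.

By Taylor's formula, an acceptable trial satisfies $Kh|\omega_y|^2\le C$. The set $\{|\omega_y|\le v\}$ meets a cap of radius $R$ in measure at most $C\min\{v,R\}^2R^{d-3}$. Summing (2.3) over dyadic shells gives
$$\mathbb P(|\omega_y|\le v)\le Cv^2\log(2/v),\qquad 0<v\le1.$$
Integrating the resulting tail of $h\le h_0$ yields $\mathbb Eh\le C(\log K)^2/K$. By the Cauchy–Schwarz bound in (3.6), the expected length of $n$ steps is at most $C\sqrt{n/K}\log K$. A fixed descent along the floor thus takes at least order $K/(\log K)^2$ iterations.

All our statements are asymptotic in $K$, for fixed $d$, and we have not tracked the constants. The experiments in [11] use $K=200$, start mostly outside the valley, and discard very light agents. The theorems therefore identify a mechanism that favors SBRD on this benchmark, but they do not predict the reported percentages.

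## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11:1–16, 1959.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[3] C. Börgers, C. Greengard and E. Thomann. The diffusion limit of free molecular flow in thin plane channels. *SIAM J. Appl. Math.*, 52:1057–1075, 1992.

[4] Z. Ding, M. Guerra, Q. Li and E. Tadmor. Swarm-based gradient descent meets simulated annealing. arXiv:2404.18015.

[5] R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*. North-Holland, 1970.

[6] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 36:1660–1690, 2015.

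[7] Z. Kalousek. Steepest descent method with random step lengths. *Found. Comput. Math.*, 17:359–422, 2017.

[8] J. Lu, E. Tadmor and A. Zenginoglu. Swarm-based gradient descent method for non-convex optimization. arXiv:2211.17157.

[9] Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27:372–376, 1983.

[10] S. U. Stich, C. L. Müller and B. Gärtner. Optimization of convex functions with random pursuit. *SIAM J. Optim.*, 23:1284–1309, 2013.

[11] E. Tadmor and A. Zenginoglu. Swarm-based optimization with random descent. arXiv:2307.12441.
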